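# NO FREE LUNCH, EXACTLY: THE MINIMAX COST OF SAMPLING A MODE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selecting the least surprising of $N$ language model samples has recently been justified by a no-free-lunch theorem for finding a sequence of probability greater than $\beta$. That theorem covers only queries for the probabilities of single sequences, and it is tight only to first order in $N\beta$. We determine the exact answer in a much stronger model. Each adaptive query may be a rollout showing every next-token distribution, the exact expectation of any function of the sequence, or an exact sample from any reweighting of the model. For every $\beta$ and $N$, the optimal worst-case success probability converges, as the sequence length grows, to $\min\{1,N/(\lceil 1/\beta\rceil-1)\}$. Parallel rollouts alone attain this value. If a sequence of probability greater than $\gamma\le\beta$ is acceptable, the stronger queries do help: the optimal success probability is $\Theta(\min\{1,N\beta^2/\gamma\})$ once $N$ exceeds a constant times $\log(2\beta/\gamma)$.

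## 1 INTRODUCTION

Several inference-time methods improve the reasoning of a base language model by steering it toward its own high-probability outputs. Karan & Du (2026) do this with Markov chain Monte Carlo. Anonymous (2027) reports similar accuracy from drawing $N$ independent samples and keeping the one with the smallest surprisal rate.

That paper supports its method with two bounds. If some sequence has probability above $\beta$, independent sampling finds such a sequence with probability at least $1-(1-\beta)^N$. Conversely, for $\beta=2^{-k}$ and length $T$, no algorithm that evaluates $p(x)$ at $N$ sequences can guarantee success probability above $N\beta+2^{-T}$ (their Theorem 4.1).

These bounds separate when $N\beta$ is a constant. The query model is also narrow. A point mass at a random location defeats evaluation queries, although a single sample finds it. Real decoders see next-token distributions, and more elaborate methods try to compute marginals, expected rewards or conditional samples. This leads to the question we study:

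*How well can a mode be found if the probability of every event is available exactly?*

Write $M=\lceil1/\beta\rceil-1$. Our contributions are as follows.

- **An exact no-free-lunch theorem.** With rollouts, exact expectations and reweighted samples, the minimax success probability for long sequences is $\min\{1,N/M\}$, for every $\beta$ and $N$ (Theorem 4.1). A simple rollout algorithm attains it. As $\beta\to0$, the largest possible gain over independent sampling is a factor of exactly $e/(e-1)$.
- **The tight rate for approximate modes.** When any sequence of probability above $\gamma$ is accepted, rollouts still achieve only $N/M$. The full model achieves order $\min\{1,N\beta^2/\gamma\}$ and no more (Theorem 5.1).

## 2 RELATED WORK

The closest result is the theorem of Anonymous (2027) described above. Huang et al. (2024) prove lower bounds for sharpening a model from samples and their likelihoods. Shorvon et al. (2026) study mode finding with a sampler and an evaluation oracle, and obtain rates that are optimal up to constants. Rege (2026) separates several forms of prefix access. None of these models provides exact probabilities of arbitrary events. Our reweighted samples generalize the conditional samples of Canonne et al. (2015).

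On the algorithmic side, de la Higuera & Oncina (2011) find a most probable string by pruning light prefixes. Arithmetic sampling (Vilnis et al., 2023; see also Li et al., 2026; Sato, 2026) decodes a randomly shifted grid of quantiles, and so finds a mode with probability at least $\min\{1,N\beta\}$. Algorithm 1 is a small refinement combining these two ideas. Our main contribution is the matching lower bound.

An expectation query is a linear measurement of $p$. Lower bounds for adaptive linear measurements are known under Gaussian noise (Arias-Castro et al., 2013) and for sparse recovery (Price & Woodruff, 2013; Nakos et al., 2018). They lose constant or logarithmic factors and do not treat rollouts. The latter two papers use the Gap-$\ell_\infty$ problem of Bar-Yossef et al. (2004), whose Hellinger argument we adapt in Lemma 5.2. The algorithm in Section 5 builds on bucketing for heavy hitters (Charikar et al., 2002), adaptive narrowing (Indyk et al., 2011) and $\ell_2$ sampling (Monemizadeh & Woodruff, 2010).

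## 3 BACKGROUND AND PRELIMINARIES

Let $\mathcal X\supseteq\{0,1\}$ be a finite ordered token set and $p$ a distribution on $\mathcal X^T$. For a prefix $u$, let $p(u)$ be the total mass of its completions. The letters $c,C$ in asymptotic bounds denote positive absolute constants.

### 3.1 Modes and Queries

For $\beta\in(0,1)$, a *mode* is a sequence $x$ with $p(x)>\beta$, and $\mathcal P(\beta)$ is the set of distributions that have one. Thus $M=\lceil1/\beta\rceil-1$ is the largest integer with $M\beta<1$. Since the length is fixed, minimizing the surprisal rate is the same as maximizing $p(x)$.

**Definition 3.1 (Queries).** An *$N$-query algorithm* is a randomized, Borel measurable procedure that adaptively makes at most $N$ queries of the following kinds and then outputs a sequence.

1. *Rollout.* For $t=1,\dots,T$, the algorithm sees the whole vector $p(\cdot\mid x_{<t})$ and picks $x_t$ as it likes. At a prefix of mass zero it sees the uniform vector.
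2. *Expectation.* It picks any $f:\mathcal X^T\to\mathbb R$ and receives the real number $\sum_xf(x)p(x)$.
3. *Tilted sample.* It picks any $f:\mathcal X^T\to[0,\infty)$ and receives $x$ with probability proportional to $f(x)p(x)$, or $\bot$ if all these weights vanish.

One rollout suffices to evaluate $p(x)$, to sample at any temperature, or to resample a suffix together with its proposal probability.

**Definition 3.2 (Minimax Success).** For $0<\gamma\le\beta$, let
$$V_T(N,\beta,\gamma)=\sup_{\mathcal A}\ \inf_{p\in\mathcal P(\beta)}\Pr[\,p(\text{output of }\mathcal A)>\gamma\,],$$
where $\mathcal A$ ranges over $N$-query algorithms. Write $V_T(N,\beta)=V_T(N,\beta,\beta)$.

### 3.2 Tools

These facts are needed only in Section 5. For densities $P,P'$, let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. This is a metric satisfying $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. Information is measured in nats.

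**Fact 3.1 (Livshyts et al., 2016, Theorem 1.1).** Let $A\subset\mathbb R^n$ be an affine subspace of codimension $m$, with $1\le m<n$. There are $\omega_j\in[0,1]$ summing to $m$ such that
$$\int_A\prod_jg_j(x_j)\le2^{m/2}\prod_j\|g_j\|_\infty^{\omega_j}$$
for all bounded, lower semicontinuous probability densities $g_j$ on $\mathbb R$.

The cited theorem gives this for almost every translate of $A$. Fatou's lemma extends it to every translate.

**Fact 3.2 (Even-Dar et al., 2006).** Given $m$ coins with unknown biases, median elimination uses $O(m)$ tosses and, with probability at least $1/2$, returns a coin whose bias is within $1/10$ of the largest.

## 4 SAMPLING A MODE WITH TICKETS

A prefix $u$ can have at most
$$\operatorname{cap}(u)=\max\{0,\lceil p(u)/\beta\rceil-1\}$$
modes among its completions. We place $M$ tickets at the empty prefix and pass exactly $\operatorname{cap}(u)$ of them down to each prefix $u$. One rollout is enough to follow one ticket.

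**Algorithm 1** Ticket Sampling

1. Choose $\min\{N,M\}$ distinct tickets uniformly from $\{1,\dots,M\}$.
2. For each chosen ticket $i$ in parallel, start with $u$ empty and repeat $T$ times:
   - Let $a$ be the first token with $\sum_{a'\le a}\operatorname{cap}(ua')\ge i$. If there is none, abandon the ticket.
   - Set $i\leftarrow i-\sum_{a'<a}\operatorname{cap}(ua')$, and then $u\leftarrow ua$.
3. Return any completed sequence, or an arbitrary sequence if there is none.

**Proposition 4.1 (Ticket Sampling Performance).** *For every $T$ and $p\in\mathcal P(\beta)$, Algorithm 1 returns a mode with probability at least $\min\{1,N/M\}$.*

*Proof.* If $s=\sum_a\operatorname{cap}(ua)$ is positive, then $s\beta<\sum_ap(ua)=p(u)$. Hence $s\le\operatorname{cap}(u)$. By induction, exactly $\operatorname{cap}(u)$ of the $M$ tickets reach $u$, and they carry the counters $1,\dots,\operatorname{cap}(u)$. A complete sequence therefore receives a ticket if and only if it is a mode. Each ticket is chosen with probability $\min\{1,N/M\}$. □

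### 4.1 An Exact No Free Lunch Theorem

We now show that no combination of queries does better.

**Theorem 4.1 (Exact No Free Lunch).** *Let $\beta,\eta\in(0,1)$ and $N\ge1$. If*
$$T\ge C\left(\frac{M^3}{\eta}\log^2\frac{2M}{\eta}+M\log\frac1{1-M\beta}\right),$$
*then every $N$-query algorithm fails with probability at least $1-N/M-\eta$ on some $p\in\mathcal P(\beta)$. Consequently,*
$$\lim_{T\to\infty}V_T(N,\beta)=\min\{1,N/M\}.$$

The difficulty is that one expectation can depend on every candidate sequence, with infinite precision. We use $M$ candidates whose masses fall short of the mode's mass by amounts on very different scales. Any linear measurement is then dominated by one shortfall, so it effectively inspects one candidate. The mode has no shortfall, which can only make it less likely to be inspected.

*Proof.* We may assume $N<M$, so $M\ge2$. Put $\Delta=1/M-\beta$. Since $\beta\ge1/(M+1)$, we have $0<\Delta\le\beta/2$. Set
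$$\varepsilon=\frac\eta6,\qquad r=\frac{\varepsilon\Delta}M,\qquad \delta=\frac{\varepsilon}{M^2\ln M},\qquad \theta=r\left(\frac\varepsilon M\right)^{1/\delta},\qquad b=\beta+\theta .$$
Let $\mathrm{Pow}(\rho)$ be the law with distribution function $(t/\rho)^\delta$ on $[0,\rho]$, and let $\mathrm{Pow}(0)$ be the point mass at zero. For $\rho>0$ its density is decreasing, because $\delta<1$. Conditioning it to lie below $\rho'>0$ gives $\mathrm{Pow}(\min\{\rho,\rho'\})$.

**Step 1: the random instance.** Fix distinct $u_1,\dots,u_M\in\{0,1\}^k$, where $k=\lceil\log_2M\rceil$, and let $\ell=T-k-1$. Independently draw uniform *secrets* $s_j\in\{0,1\}^\ell$, *deficits* $d_j\sim\mathrm{Pow}(r)$, and a uniform index $J\in[M]$. Then reset $d_J=0$. With $z_j=u_j1s_j$ and $z_j'=u_j0^{\ell+1}$, define
$$p(z_j)=w_j:=b-d_j,\qquad p(z_j')=1/M-w_j .$$
All these masses are positive, $p(z_J)>\beta$, and $p(z_j')\le2\Delta\le\beta$. For $j\ne J$, the sequence $z_j$ is a mode only if $d_j<\theta$, which has probability $\varepsilon/M$. By averaging over the instance, it suffices to prove
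$$\Pr[\text{output}=z_J]\le N/M+5\varepsilon. \tag{1}$$

**Step 2: each query is one linear form.** Let $p^\circ(z_j)=\beta$ and $p^\circ(z_j')=\Delta$. On their common support, $p/p^\circ\in[1-\varepsilon/M,1+\varepsilon/M]$. Their tilts by any $f$ are therefore within $2\varepsilon/M$ in total variation. At a total cost of $2\varepsilon$, we draw all tilted samples from $p^\circ$, which does not depend on the deficits.

We attach a linear form in $w_1,\dots,w_M$ to each query.

- An expectation equals the known number $\sum_jf(z_j')/M$ plus the form $\sum_j(f(z_j)-f(z_j'))w_j$.
- The first $k$ steps of a rollout do not depend on the instance. If they produce $u_j$, the remaining answers are determined by $s_j$ and $w_j$, and we attach the form $w_j$. Otherwise we attach the zero form.
- A tilted sample has a *label*, which says which of the $2M$ points was drawn, or is $\bot$. If the point is $z_j$ or $z_j'$, it is determined by the label and $s_j$, and we attach the form $w_j$. For $\bot$ we attach the zero form.

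We evaluate these forms by Gaussian elimination. Maintain a set $U$ of *closed* indices, initially $[M]$. For each of the other, *open*, indices $i$, maintain an affine expression for $w_i$ in the closed variables. After substitution, the current form becomes $a_0+\sum_{j\in U}a_jw_j$.

If all $a_j$ with $j\in U$ vanish, report $a_0$. Otherwise let the *pivot* $i$ maximize $|a_j|d_j$ among the $j\in U$ with $a_j\ne0$. Ties have probability zero. Compute $v$ by one of two rules:
$$\text{exact: }\ v=w_i+\sum_{j\in U\setminus\{i\}}\frac{a_j}{a_i}w_j,\qquad\quad \text{ideal: }\ v=w_i+\sum_{j\in U\setminus\{i\}}\frac{a_j}{a_i}\,b .$$
Report $a_0+a_iv$, open $i$, and substitute $v-\sum_{j\in U\setminus\{i\}}(a_j/a_i)w_j$ for the variable $w_i$ everywhere. The deficit $d_i$ is never consulted again.

Under the exact rule, all reported values are the true ones. Under the ideal rule they may be inconsistent. We therefore clip values used in rollouts to $[0,1/M]$ and extend the algorithm measurably to all answer sequences, with the same query budget. Under either rule a query opens at most one index, and any secret shown by a rollout or sample belongs to an open index.

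**Step 3: the two rules are nearly indistinguishable.** Suppose the first $t-1$ queries use the ideal rule. Condition on the algorithm's seed, $J$, the secrets, the labels through query $t$, and the earlier pivots with their deficits. An ideal answer depends on the deficits only through the pivot $i$ and $d_i$. Given $d_i$, the event that $i$ is the pivot imposes separate upper bounds on the other deficits. By induction, the closed deficits are thus independent, each with a $\mathrm{Pow}$ law.

For query $t$, condition further on its pivot $i$ and on $(d_j)_{j\in U\setminus\{i\}}$. Let
$$\mu=\max_{j\in U\setminus\{i\}}|a_j|d_j/|a_i|.$$
If there is no pivot or $\mu=0$, the rules agree. Otherwise $d_i$ has a nonincreasing density on $(\mu,\infty)$, and the two values of $v$ differ by a constant of magnitude at most $(M-1)\mu$. The total variation distance between such a density and its shift by $h$ is the mass of $(\mu,\mu+|h|]$. Hence the two joint laws of $(i,v,(d_j)_{j\in U\setminus\{i\}})$ are within $\Pr[0<d_i\le M\mu]$.

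To bound this probability, condition instead on $i$ and $d_i>0$. Each other $|a_j|d_j$ has law $\mathrm{Pow}(\rho)$ for some $\rho\le|a_i|d_i$. It is therefore at least $|a_i|d_i/M$ with probability at most $1-M^{-\delta}\le\delta\ln M$. A union bound gives $M\delta\ln M=\varepsilon/M$.

The rest of the game depends only on the past, the triple above, and fresh randomness. Consider the hybrid games that use the ideal rule for the first $t$ queries and the exact rule afterwards. Consecutive hybrids differ by at most $\varepsilon/M$. Using the ideal rule throughout therefore changes the probability in (1) by at most $\varepsilon$.

**Step 4: the mode attracts no queries.** Let the *null game* be the ideal game in which $d_J$ is not reset to zero. Couple the two games by sharing all randomness. While $J$ is closed, $d_J$ matters only in the choice of pivots. Lowering $d_J$ cannot change a pivot that is not $J$. Thus, if the null game never opens $J$, the two games coincide.

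The null game is independent of $J$ and opens at most $N$ indices. Hence
$$\Pr_{\rm ideal}[\text{output}=z_J]\le\frac NM+\Pr_{\rm null}[J\text{ stays closed and output}=z_J]. \tag{2}$$

**Step 5: a closed secret cannot be guessed.** Work in the null game, and let $\mathcal G$ be the event that all deficits are at least $\theta$. Then $\Pr[\mathcal G^c]\le\varepsilon$. Fix $j$, the seed, and all secrets except $s_j$.

The *record* of a run consists of its *pattern* of labels and pivots, together with the values $v$ at its $m\le N$ pivots. There are at most $((2M+1)(M+1))^N\le(4M^2)^N$ patterns. Fix one in which $j$ is never a pivot.

Before substitution, the coefficient of $w_l$ in a form depends only on the query, its label and $s_l$. Substitution multiplies the stored expressions only by coefficients of open variables. By induction on the queries, once the record is given, $s_j$ affects only coefficients of $w_j$. In particular, each reported value is a function of the record alone. Only open secrets are shown, so the output is also a function of the record alone.

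On $\mathcal G$ we have $|a_l/a_i|\le d_i/d_l\le1/\theta$ at every pivot, and so $|v|\le M/\theta$. For $s\in\{0,1\}^\ell$, let $E_s\subseteq[-M/\theta,M/\theta]^m$ be the set of value vectors that yield the output $u_j1s$. These sets are disjoint.

Now fix $s_j=s$. Each value $v$ equals $-d_i$ plus a function of the earlier values. The map from pivot deficits to values therefore preserves Lebesgue measure. The density of $\mathrm{Pow}(r)$ is at most $1/\theta$ on $[\theta,r]$. So the probability of $\mathcal G$, the fixed pattern and the output $z_j$ is at most $\theta^{-m}\operatorname{vol}(E_s)$.

Averaging over $s$ and summing over patterns gives
$$\Pr_{\rm null}[j\text{ stays closed and output}=z_j]\le\varepsilon+2^{-\ell}\left(8M^3/\theta^2\right)^N .$$
Finally,
$$\ln\frac1\theta=\ln\frac{M^2}{\varepsilon(1-M\beta)}+\frac{M^2\ln M}{\varepsilon}\ln\frac M\varepsilon,$$
so the assumption on $T$ makes $2^{-\ell}(8M^3/\theta^2)^N\le\varepsilon$. Thus (2) is at most $N/M+2\varepsilon$. Adding the $3\varepsilon$ from Steps 2 and 3 proves (1). The limit follows from Proposition 4.1. □

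We can now say exactly what independent sampling gives up. For large $T$ its worst-case success probability is $1-(1-\beta)^N$, approached by a single mode of mass just above $\beta$. Since $M\beta\ge1-\beta$,
$$1-(1-\beta)^N\ge(1-1/e)\min\{1,N\beta\}\ge(1-1/e)(1-\beta)\min\{1,N/M\}.$$
At $N=M$ its ratio to the optimum tends to $1-1/e$ as $\beta\to0$, so this constant is sharp.

The hard instance of Anonymous (2027) has a mode of mass exactly $2^{-k}$. Under the strict inequality defining $\mathcal P(\beta)$, it corresponds to $\beta$ just below $2^{-k}$. There $N/M=N2^{-k}$, which recovers that paper's leading term.

## 5 INVESTIGATING APPROXIMATE MODES

The decoys in Theorem 4.1 are almost as likely as the mode. We now ask what changes when any sequence of probability above $\gamma\le\beta$ is accepted. For rollouts nothing changes, by a direct adaptation of the construction of Anonymous (2027).

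**Proposition 5.1 (Rollouts Gain Nothing).** *If $2^{1-T}\le\gamma\le\beta$, every algorithm using only $N$ rollouts succeeds with probability at most $N/M+2^{1-T}$ on some $p\in\mathcal P(\beta)$.*

*Proof.* Take $u_1,\dots,u_M$ as before, and let $p_0$ be uniform on their binary completions. Each completion has mass at most $2^{1-T}\le\gamma$. Draw a uniform completion $z$, and move all the mass under its prefix $u_J$ onto $z$. The run agrees with the run on $p_0$ unless the latter enters $u_J$, which has probability at most $N/M$. The output of the run on $p_0$ equals $z$ with probability at most $2^{1-T}$. □

With the other queries, there is a gain of order $\beta/\gamma$.

**Proposition 5.2 (A Faster Approximate Search).** *If $N\ge C\log(2\beta/\gamma)$, then $V_T(N,\beta,\gamma)\ge c\min\{1,N\beta^2/\gamma\}$ for every $T$.*

*Proof.* Order the sequences lexicographically. For $t\in[0,1)$, one rollout finds the sequence $x(t)$ satisfying $\sum_{x<x(t)}p(x)\le t<\sum_{x\le x(t)}p(x)$, together with its probability.

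Let $G=\lceil10\gamma/\beta^2\rceil$. Let $S_i$ consist of the sequences strictly between $x((i-1)/G)$ and $x(i/G)$, with no upper endpoint when $i=G$. Then $p(S_i)\le1/G$. For some $i^*$, a mode lies in $S_{i^*}$ or is its lower endpoint.

Choose $m\le G$ of the indices uniformly. They include $i^*$ with probability $m/G$, and we condition on this. Compute their endpoints, and stop if one has probability above $\gamma$. Otherwise $S_{i^*}$ contains a mode.

Write $F(S)=\sum_{x\in S}p(x)^2$. Let $f$ have fresh independent standard Gaussian values on $S$ and vanish elsewhere. The expectation query then returns $Y\sim\mathcal N(0,F(S))$. Treat the event $|Y|>\beta$ as a coin for $S$. Its bias exceeds $0.3$ for $S_{i^*}$, and is always at most $F(S)/\beta^2$. By Fact 3.2, with probability at least $1/2$ we find a cell $S$ with $F(S)\ge\beta^2/5$. Sequences of mass at most $\gamma$ contribute at most $\gamma/G\le\beta^2/10$ to $F(S)$.

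Give the sequences of $S$ independent uniform tags of $R=\lceil2\log_2(\beta/\gamma)\rceil$ bits. Split $S$ by the first bit, make two Gaussian queries to each part, and keep the part with the larger sum of squared answers. These sums are independent exponential variables with means proportional to $F$. Each part is therefore kept with probability proportional to its value of $F$. Repeat for all $R$ bits.

The final set is distributed as the tag class of a sequence $X\in S$ drawn with probability $p(X)^2/F(S)$. With probability at least $1/2$, we have $p(X)>\gamma$. Given $X$, the rest of its class has expected mass at most $2^{-R}/G\le\gamma/10$. So when $p(X)>\gamma$, a sample conditioned on the class returns $X$ with probability at least $9/10$.

The overall success probability is at least $m/(5G)$, using at most $C_1m+4R+1$ queries for an absolute constant $C_1$. Take $m=\min\{G,\lfloor N/(2C_1)\rfloor\}$. □

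### 5.1 No Further Gain Is Possible

Suppose $Z\in\mathbb R^n$ has density $\varphi$. A deterministic algorithm adaptively picks orthonormal vectors $a_1,\dots,a_m$ and sees $Y_t=\langle a_t,Z\rangle$. By Fubini's theorem and induction on $m$, the transcript $Y$ has density
$$q(y)=\int_{A(y)}\varphi,\qquad A(y)=\{x:\langle a_t(y_{<t}),x\rangle=y_t\text{ for all }t\}. \tag{3}$$

**Lemma 5.1 (Information per Measurement).** *Let $Z$ be uniform on $(-1,1)^n$, let $B$ be its sign vector, and let $m<n$. Then $I(B;Y)\le5m$.*

*Proof.* Given $B$, the vector $Z$ is uniform on a unit cube. Fact 3.1 gives $q(y\mid B)\le2^{m/2}$.

Put $\lambda=\sum_ty_ta_t$. Then $\|\lambda\|=\|y\|$, and $\langle\lambda,x\rangle=\|y\|^2$ on $A(y)$. Let $g_j$ be the density proportional to $e^{\lambda_jx}$ on $(-1,1)$, so that $\|g_j\|_\infty\le e^{|\lambda_j|}$. Using $\sinh(t)/t\le e^{t^2/6}$, Fact 3.1 and $\sum_j\omega_j|\lambda_j|\le\sqrt m\|y\|$, we get
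$$q(y)=e^{-\|y\|^2}\prod_j\frac{\sinh\lambda_j}{\lambda_j}\int_{A(y)}\prod_jg_j\le2^{m/2}e^{-5\|y\|^2/6+\sqrt m\|y\|}\le(2e)^{m/2}e^{-\|y\|^2/3}.$$
Hence $\mathbb E\,e^{\|Y\|^2/6}\le(12\pi e)^{m/2}$. Let $\psi(y)=(6\pi)^{-m/2}e^{-\|y\|^2/6}$, a probability density. By Jensen's inequality,
$$I(B;Y)\le\mathbb E\ln\frac{q(Y\mid B)}{\psi(Y)}\le\frac m2\ln(12\pi)+\frac m2\ln(12\pi e)\le5m.\qquad\square$$

To withstand rollouts, we hide a signal at many levels of the prefix tree. Fix integers $k<L$, and put $K=2^k$ and $n=2^L$. For each level $k\le h<L$, let $D_h=4(L-h)^22^{h-k}$. For $v\in\{0,1\}^h$, draw independent uniform $W_h(v)\in\{1,\dots,D_h\}$. Given $W$, the vectors $X_h,X_h'$, indexed by $\{0,1\}^h$, have independent coordinates with one of the following laws.

- *Null.* Both $X_h(v)$ and $X_h'(v)$ are uniform on $(W_h(v)-1,W_h(v)+1)$.
- *Planted at $z\in\{0,1\}^L$.* The law is the same except at $v=z_{\le h}$, for every $h$. There $X_h(v)$ is uniform on $(D_h,D_h+1)$ and $X_h'(v)$ on $(0,1)$ if $z_{h+1}=0$. The two are swapped if $z_{h+1}=1$.

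**Lemma 5.2 (Planting Is Hard to Detect).** *Suppose an algorithm adaptively takes at most $Q<K$ linear measurements of each vector $X_h,X_h'$. Averaged over $W$ and uniform $z$, the total variation distance between its null and planted transcripts is at most $C\sqrt{Qn}/K$.*

*Proof.* Fix the seed. By Gram–Schmidt and padding, assume each vector receives exactly $Q$ orthonormal measurements. Given $W$, formula (3) makes the transcript density a product with one factor per vector. Each factor depends on the input law only through the law of its own vector.

For transcript densities $F_aG_{a'}$ of this product form, $H(F_0G_0,F_1G_1)=H(F_0G_1,F_1G_0)$, since both are determined by $\int\sqrt{F_0F_1G_0G_1}$. The triangle inequality and induction then give
$$H(P_{\rm null},P_z)\le\sum_hH(P_{\rm null},P_{z,h}), \tag{4}$$
where $P_{z,h}$ is planted at level $h$ only.

Fix $h$ and $W$. Let $B_v$ record the unit intervals containing $X_h(v)$ and $X_h'(v)$, and let $I_v(W)=I(B_v;Y)$ under the null law. The $B_v$ are independent of one another and of the other levels. Conditioning on the other levels and applying Lemma 5.1 to the centered vector $(X_h,X_h')$ gives
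$$\sum_vI_v(W)\le10Q. \tag{5}$$

Now fix $v$ and all of $W$ except $W_h(v)$, and write $D=D_h$. Let $P^{(w)}$ and $I_v^{(w)}$ be the null transcript law and information when $W_h(v)=w$. Let $P_{aa'}=F_aG_{a'}$ be the transcript law when $X_h(v)$ and $X_h'(v)$ are uniform on $(a,a+1)$ and $(a',a'+1)$.

The quantity $I_v^{(w)}$ is the average of $\mathrm{KL}(P_{aa'}\|P^{(w)})$ over $a,a'\in\{w-1,w\}$. Each of these four laws is therefore within Hellinger distance $2(I_v^{(w)})^{1/2}$ of $P^{(w)}$. So the chain $P_{00},P^{(1)},P_{11},\dots,P^{(D)},P_{DD}$ has length at most
$$\Lambda=4\sum_{w=1}^D\bigl(I_v^{(w)}\bigr)^{1/2}.$$
Integrating $\sqrt{F_0F_D}\,(G_0+G_D)\ge2\sqrt{F_0F_DG_0G_D}$ gives
$$H^2(P_{00},P_{D0})+H^2(P_{0D},P_{DD})\le2H^2(P_{00},P_{DD})\le2\Lambda^2.$$
The same holds with the two vectors exchanged. Thus both $P_{D0}$ and $P_{0D}$ are within $3\Lambda$ of every $P^{(w)}$.

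Average over $W$ and the uniform node $v=z_{\le h}$. By (5) and Jensen's inequality, $\mathbb E\Lambda\le4D_h\sqrt{10Q/2^h}$. The expectation of (4) is then at most
$$\frac{48\sqrt{10Q}}K\sum_{h<L}(L-h)^22^{h/2}\le\frac{C\sqrt{Qn}}K.\qquad\square$$

**Theorem 5.1 (No Free Lunch for Approximate Modes).** *If $0<\gamma\le\beta<1$, $N\ge1$ and $T\ge\log_2(4/\gamma)$, then $V_T(N,\beta,\gamma)\le CN\beta^2/\gamma$. If also $N\ge C\log(2\beta/\gamma)$, then*
$$V_T(N,\beta,\gamma)=\Theta(\min\{1,N\beta^2/\gamma\}).$$

*Proof.* We first show that worst-case success probability $1/2$ is impossible when $1\le N\le c_0\gamma/\beta^2$, for a small absolute constant $c_0$. In this range $N\beta\le c_0$.

Choose $k$ and $L$ so that $1/(8\beta)<K\le1/(4\beta)$ and $2/\gamma\le n<4/\gamma$. On $\Omega=\{0,1\}^L$, padded with zeros to length $T$, define
$$p(x)=\frac1n\left(1+\sum_{h=k}^{L-1}(-1)^{x_{h+1}}\frac{X_h(x_{\le h})-X_h'(x_{\le h})}{8(L-h)^2}\right).$$
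Every binary prefix of length $k$ has mass $1/K$. Under the null law, $np(x)=1+e(x)$ with $|e(x)|\le\sum_{i\ge1}1/(4i^2)<1/2$. Under the planted law the added terms telescope, giving
$$np(x)=1+e(x)+\frac n{2K}\mathbf 1[x=z]-\frac12\mathbf 1[x_{\le k}=z_{\le k}],$$
again with $|e(x)|<1/2$. In both cases $p$ is a distribution with $0<p\le1/K$ on $\Omega$. In the planted case, $p(z)\ge1/(2K)>\beta$, and every other sequence has mass at most $3/(2n)<\gamma$.

Call one measurement of each vector a *round*. An expectation query takes one round. A rollout also takes one round, since it reads at most one coordinate of each vector.

For a tilted sample, return $\bot$ if $f$ vanishes on $\Omega$. Otherwise repeatedly propose $x\in\Omega$ with probability proportional to $f(x)$, together with a uniform $\tau\in(0,1/K)$. Reject at once if $\tau>3/(2n)$. If not, spend one round to evaluate $p(x)$, and accept when $\tau\le p(x)$. In the planted case, this agrees with exact rejection sampling until $z$ is proposed.

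Abort the simulation if it would exceed $Q=30N$ rounds or $20Nn/K$ proposals. For small $c_0$ we have $Q<K$. Let $\mathcal E_z$ be the event that the simulation aborts, proposes $z$, or outputs $z$. The algorithm's success probability on the planted instance is at most the planted probability of $\mathcal E_z$.

Under the null law, each proposal is accepted with probability at least $K/(2n)$, and each evaluated proposal with probability at least $1/3$. The expected numbers of proposals and rounds are thus at most $2Nn/K$ and $3N$. By Markov's inequality, the simulation aborts with probability at most $1/5$. Since $z$ is uniform and independent of the null run, Lemma 5.2 gives
$$\Pr_{\rm planted}[\mathcal E_z]\le\frac15+\frac{21N}K+\frac{C\sqrt{30Nn}}K .$$
Here $N/K\le8c_0$ and $Nn/K^2\le256c_0$. The right side is below $1/2$ for small $c_0$, as claimed.

Now suppose an $N$-query algorithm has worst-case success probability $s>0$. Run it $\lceil1/s\rceil$ times and check each output with a rollout. This succeeds with probability at least $1-1/e$ using at most $4N/s$ queries. Hence $4N/s>c_0\gamma/\beta^2$, which proves the upper bound on $V_T$. Proposition 5.2 supplies the matching lower bound. □

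## 6 DISCUSSION

For finding a mode of a distribution on long sequences, exact event probabilities and perfect conditional samples add nothing in the worst case to well-organized rollouts. The optimal success probability is $\min\{1,N/M\}$, and independent sampling achieves at least a $(1-1/e)(1-\beta)$ fraction of it. The stronger queries become useful when the target is relaxed, and their advantage is then of order $\beta/\gamma$.

These results have limitations. They concern worst-case distributions of fixed length, and the algorithms know $\beta$. They do not cover an external verifier that carries information about the mode. The error term in Theorem 4.1 decays polynomially in $T$, whereas for rollouts alone it decays exponentially. Its optimal decay remains open, as does the exact order of $V_T(N,\beta,\gamma)$ for budgets below $\log(\beta/\gamma)$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been refereed or machine-checked.
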